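\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=1.25in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{Ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}

\title{A Short Proof of Approximate Stackelberg-Nash Equilibrium for
Linear-Quadratic Stochastic Graphon Games with Indefinite Control Weights}
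\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the propagation of chaos theorem of Chen and Shi
for leader-follower linear-quadratic stochastic graphon games with indefinite control
weights. As in their work, the coefficients do not depend on the follower's label,
the leader's weight is an eigenfunction of the graphon, the Riccati equations are
solvable with uniformly positive effective control weights, and the consistency
system is uniquely solvable. Let $\delta_N\to0$ be the sum of $N^{-1/2}$ and the
discretization error of the network data. For large $N$, under the strategies
induced by the limiting game, the leader gains at most $K\delta_N^2$ by switching to
any control adapted to its own noise. When the leader plays $a$, a follower gains at
most $K\delta_N^2(1+\|a\|)^2$ by any deviation. The proof uses completion of squares,
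one comparison estimate, and an elementary lemma on quadratic functions. It needs no
separate convexity or coercivity assumption. The followers' bound is uniform on
bounded sets of leader controls. An example shows that the original statement is
false if it is read as uniform over all leader controls.
\end{abstract}

\noindent\textbf{Keywords:} Leader-follower game, stochastic graphon game,
approximate Stackelberg-Nash equilibrium, completion of squares

\tableofcontents

\section{Introduction}

{\it Mean field games} (MFGs) go back to Lasry and Lions \cite{LL} and Huang et al.\
\cite{HMC}. A large game is replaced by a limiting one, and the solution of the limit
is justified by showing that it is almost an equilibrium for finitely many players.
The usual argument compares each player with a decoupled copy, as in the coupling
proof of propagation of chaos \cite{Sznitman}. For {\it linear-quadratic} (LQ) models
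it gives an error of order $N^{-1/2}$ \cite{BSYY}. Huang and Yang \cite{HY} reached
the order $N^{-1}$ for symmetric LQ games by rescaling high-dimensional Riccati
equations.

When the players sit on a dense network, the mean field is replaced by an aggregate
taken against a graphon \cite{Lovasz}. Caines and Huang \cite{CH} developed
{\it graphon mean field games} (GMFGs). Approximate equilibria for LQ models were
constructed by Aurell et al.\ \cite{ACL} and, with common noise, by Xu et al.\
\cite{XGHG}. Chen and Shi \cite{CS3} recently treated such games, without a leader,
through forward-backward equations under monotonicity conditions.

In a Stackelberg game, one player moves first and anticipates the reaction of the
others. Yong \cite{Yong} solved the stochastic LQ problem by enlarging the leader's
state, and mean field versions appear in \cite{MB,WXZL}. Chen and Shi introduced
leader-follower graphon games in \cite{CS1}. In \cite{CS} they allowed indefinite
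weights and general diffusion terms. Their main result, \cite[Theorem 5.1]{CS}, says
that the limiting equilibrium induces an approximate Stackelberg-Nash equilibrium of
the network game. Its proof passes through fourteen propositions. It bounds the
fundamental matrix of the system of all $N$ aggregates by a lemma from \cite{XGHG},
estimates the leader's average separately, and truncates the followers' deviations
by means of an additional coercivity assumption.

This paper proves the theorem in a different way. Every player's limiting cost grows
quadratically away from its minimizer, while the finite cost differs from it by a
{\it small} quadratic function. The first fact absorbs the second, however large the
deviation. The contributions are as follows.

(1) The passage to the finite game is reduced to one estimate
(Proposition \ref{prp:compare}) and one elementary inequality (Lemma \ref{lem:quad}).
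Both serve the leader and the followers alike. The coercivity condition
\cite[Assumption 5.3]{CS} is not needed.

(2) Under the solvability conditions of \cite{CS}, recalled in Section
\ref{sec:limit}, the error improves from order $\delta_N$ to order $\delta_N^2$, where
$\delta_N$ is defined in \eqref{eq:delta}. The followers' error carries the factor
$(1+\|a\|)^2$, where $a$ is the leader's control.

(3) A sum-of-squares identity shows that the leader's Riccati equation, with a
uniformly positive effective control weight, makes the leader's limiting cost
uniformly convex. So the convexity in \cite[Assumption 4.6]{CS} is automatic. This is
what controls all deviations of the leader at once. The proof of
\cite[Proposition 5.14]{CS} uses for this purpose a bound obtained for a fixed control.

(4) One quantifier in the original statement has to be corrected. Read literally,
\cite[Definition 5.2 and Theorem 5.1]{CS} ask for one threshold $N_0$ beyond which the
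followers' response to {\it every} leader control is $\varepsilon_2$-Nash.
Example \ref{ex:uniform} shows that this is false. The argument in \cite{CS} concerns
a fixed leader control (see Proposition 5.12 there). We prove that version, uniformly
on bounded sets, and we prove the leader's assertion with no bound on the deviation.

The tools are classical. The model, the Riccati equations and the strategies are
those of \cite{CS}, and the decoupled copies are those of the coupling method.
Completion of squares for indefinite problems is found in \cite{CLZ}, and its relation
to uniform convexity in \cite{SLY}. For forward-backward state equations, see
\cite{HJX} for completion of squares and \cite{FHH} for a Riccati criterion for
convexity. An approximate Nash bound that is explicitly quadratic in the deviation
appears in \cite[Theorem 4.1]{BLY}. No result of these papers is used in our proofs.

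Section \ref{sec:pre} contains the preliminaries, and Section \ref{sec:form} describes
the model. Section \ref{sec:limit} treats the followers and the leader in the limit.
Section \ref{sec:poc} states and proves the main theorem. Section \ref{sec:special}
records special cases, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and a standard estimate}

For a symmetric matrix $Q$ put $|x|_Q^2=x^\top Qx$, which may be negative. We write
$Q\gg0$ if $|x|_{Q_t}^2\ge c|x|^2$ for some $c>0$ and all $t,x$. Fix $T>0$ and
independent one-dimensional Brownian motions $W^0,W^1,\dots$. Let $\mathbb F^0$ be the
completed filtration of $W^0$, and $\mathbb F^N$ that of $W^0,\dots,W^N$. For a
filtration $\mathbb F$, the spaces $\mathbb H^2_{\mathbb F}$ of progressively
measurable processes and $\mathbb S^2_{\mathbb F}$ of continuous adapted processes
are defined by finiteness of
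\[
\|f\|^2=\E\int_0^T|f_t|^2\dd t,\qquad \|f\|_*^2=\E\sup_{t\le T}|f_t|^2,
\]
respectively. Time arguments are often omitted. The constants $K,c>0$ may change from
line to line. They never depend on $N$, on a player's index, or on a control.

If $\dd\zeta=f\,\dd t+\sum_j\Sigma^j\dd W^j$ and $\zeta_0$ is deterministic, then
Doob's inequality and It\^o's isometry give
\begin{equation}\label{eq:doob}
\E\sup_{s\le t}|\zeta_s|^2\le K\Bigl(|\zeta_0|^2
+\E\int_0^t\Bigl\{|f|^2+\sum_j|\Sigma^j|^2\Bigr\}\dd s\Bigr),
\end{equation}
whatever the number of Brownian motions. By the {\it linear estimate} we mean
\eqref{eq:doob} followed by Gronwall's inequality. For a linear stochastic
differential equation (SDE) with bounded coefficients, it bounds $\|\zeta\|_*^2$ by
$K$ times the sum of $|\zeta_0|^2$ and the squared $\mathbb H^2$ norms of the
inhomogeneous terms.

\subsection{Perturbation of a quadratic function}

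A {\it quadratic function} is the sum of a constant, a linear form and a quadratic form.

\begin{lem}\label{lem:quad}
Let $J,J^*$ be quadratic functions on a normed space, let $c,r>0$, and let
$0\le\varepsilon\le c/2$. Suppose that, for all $v$,
\[
J^*(v)\ge J^*(0)+c\|v\|^2,\qquad |J(v)-J^*(v)|\le\varepsilon(r+\|v\|)^2 .
\]
Then $J(v)\ge J(0)-8\varepsilon^2r^2/c$ for all $v$.
\end{lem}

\begin{proof}
Write $d=J-J^*=d(0)+d_1+d_2$, with $d_1$ linear and $d_2$ a quadratic form. Letting
$t\to\infty$ in $d(tv)/t^2$ gives $|d_2(v)|\le\varepsilon\|v\|^2$. If $\|v\|=r$, then
$|d_1(v)|=\frac12|d(v)-d(-v)|\le4\varepsilon r^2$. Hence
$|d_1(v)|\le4\varepsilon r\|v\|$ for all $v$, and
\[
J(v)-J(0)\ge\frac c2\|v\|^2-4\varepsilon r\|v\|\ge-\frac{8\varepsilon^2r^2}{c}.\qedhere
\]
\end{proof}

\section{Problem formulation}\label{sec:form}

The followers are labelled by $u\in I=[0,1]$. This interval carries the Lebesgue
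measure or an extension of it, and we write $\dd u$ in either case. A graphon is a
symmetric measurable function $G:I^2\to[0,1]$. It acts by
$(Gf)^u=\int_IG(u,u')f^{u'}\dd u'$. The leader weighs the followers by a bounded
measurable function $w\ge0$ with $\int_Iw^u\dd u=1$. The initial states $x_0^l$ and
$x_0^u$ are deterministic, and $u\mapsto x_0^u$ is bounded and measurable.

A follower has a state $x\in\R^{n_1}$ and a control $\alpha\in\R^{m_1}$. The leader
has a state $x^l\in\R^{n_2}$ and a control $a\in\R^{m_2}$, and is affected by a
weighted mean $M\in\R^{n_1}$ of the followers. A follower is affected by the others
through an aggregate $z\in\R^{n_1}$. We call $\xi=(z,x^l,a)$ its {\it environment}.

\begin{Ass}[The LQ structure]\label{ass:lq}
The followers' drift, diffusion, running cost and terminal cost are
\begin{gather*}
b^f(x,\alpha,\xi)=Ax+B\alpha+b(\xi),\qquad
\sigma^f(x,\alpha,\xi)=Cx+D\alpha+\sigma(\xi),\\
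h^f(x,\alpha,\xi)=\tfrac12|x-\tau^1(\xi)|_Q^2+\tfrac12|\alpha-\tau^2(\xi)|_R^2,\qquad
g^f(x,\xi)=\tfrac12|x-\tau^3(\xi)|_H^2 .
\end{gather*}
Here $b,\sigma$ are affine, the targets $\tau^1,\tau^2,\tau^3$ are linear, and
$\tau^3$ does not involve $a$. The leader's drift $b^l$ and diffusion $\sigma^l$ are
affine in $(x^l,a,M)$, and its costs are
\[
h^l(x^l,a,M)=\tfrac12|(x^l,M)|^2_{\tilde Q}+\tfrac12|a|^2_{R^l},\qquad
g^l(x^l,M)=\tfrac12|(x^l,M)|^2_{\tilde H}.
\]
All coefficients are deterministic, bounded and measurable in $t$, and independent of
$u$. The weights $Q,R,H,\tilde Q,R^l,\tilde H$ are symmetric and may be indefinite.
\end{Ass}

This contains the model of \cite[Section 5]{CS}. The leader's controls form the
Hilbert space $\mathcal U^l=\mathbb H^2_{\mathbb F^0}$. In the limiting game the
leader's state and cost are
\begin{gather}
\dd X^l=b^l(X^l,a,M)\dd t+\sigma^l(X^l,a,M)\dd W^0,\qquad X^l_0=x^l_0,\label{eq:leader}\\
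J^l=\E\Bigl[\int_0^Th^l(X^l,a,M)\dd t+g^l(X^l_T,M_T)\Bigr].\label{eq:leadercost}
\end{gather}
A follower with environment process $\xi$, initial state $y_0$ and a private Brownian
motion $W$ independent of $W^0$ has the state and cost
\begin{gather}
\dd Y=b^f(Y,\alpha,\xi)\dd t+\sigma^f(Y,\alpha,\xi)\dd W,\qquad Y_0=y_0,\label{eq:foll}\\
J^f(\alpha;\xi)=\E\Bigl[\int_0^Th^f(Y,\alpha,\xi)\dd t+g^f(Y_T,\xi_T)\Bigr].\label{eq:follcost}
\end{gather}
Follower $u$ starts from $x_0^u$. If $m^u$ is the conditional mean of its state given
$W^0$, then
\begin{equation}\label{eq:agg}
z=Gm,\qquad M=\int_Iw^um^u\dd u,\qquad \xi^u=(z^u,X^l,a).
\end{equation}
In \cite{CS} the states themselves are integrated on a Fubini extension, and
\eqref{eq:agg} results from the conditional exact law of large numbers. We start from
\eqref{eq:agg}, so the extension is not needed below.

\section{Solution of the limiting problem}\label{sec:limit}

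\subsection{The followers' problem}

Put $\hat R=R+D^\top PD$ and $S=B^\top P+D^\top PC$, and consider the Riccati equation
\begin{equation}\label{eq:ric1}
\dot P+PA+A^\top P+C^\top PC+Q-S^\top\hat R^{-1}S=0,\qquad P_T=H .
\end{equation}
Given a solution, define the affine functions
\begin{align*}
\ell(\varphi,\xi)&=B^\top\varphi+D^\top P\sigma(\xi)-R\tau^2(\xi),\\
\hat\alpha(x,\varphi,\xi)&=-\hat R^{-1}\bigl(Sx+\ell(\varphi,\xi)\bigr),\qquad
\hat b(x,\varphi,\xi)=b^f\bigl(x,\hat\alpha(x,\varphi,\xi),\xi\bigr),\\
\hat g(\varphi,\xi)&=-A^\top\varphi-Pb(\xi)-C^\top P\sigma(\xi)+Q\tau^1(\xi)
+S^\top\hat R^{-1}\ell(\varphi,\xi).
\end{align*}
The {\it consistency system} for $a\in\mathcal U^l$ consists of \eqref{eq:leader},
\eqref{eq:agg} and, for $u\in I$,
\begin{equation}\label{eq:cons}
\begin{cases}
\dd m^u=\hat b(m^u,\varphi^u,\xi^u)\dd t,& m^u_0=x_0^u,\\
\dd\varphi^u=\hat g(\varphi^u,\xi^u)\dd t+q^u\dd W^0,&\varphi^u_T=-H\tau^3(\xi^u_T).
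\end{cases}
\end{equation}
In a solution, $X^l\in\mathbb S^2_{\mathbb F^0}$, and $u\mapsto(m^u,\varphi^u,q^u)$ is
a bounded measurable map into
$\mathbb S^2_{\mathbb F^0}\times\mathbb S^2_{\mathbb F^0}\times\mathbb H^2_{\mathbb F^0}$.
Integrals in $u$ are Bochner integrals. They commute with time integrals and
stochastic integrals, which are bounded linear operations.

\begin{Ass}[Solvability for the followers]\label{ass:f}
Equation \eqref{eq:ric1} has a bounded symmetric solution with $\hat R\gg0$. For every
$a\in\mathcal U^l$ the consistency system has a unique solution.
\end{Ass}

\begin{remark}
These are the conditions by which \cite{CS} defines the followers' response. There the
forward equation is written for $z$, by applying $G$ to the first line of
\eqref{eq:cons}. The two forms are equivalent. Indeed, given a solution in that form,
define $m$ by the first line of \eqref{eq:cons}. Then $Gm-z$ solves a homogeneous
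linear equation and starts at zero.
\end{remark}

The pairs (control, solution) form a closed affine subspace of a product of Banach
spaces, since each equation in integral form is a continuous affine relation. Under
Assumption \ref{ass:f} this subspace is the graph of an affine map on $\mathcal U^l$.
The closed graph theorem therefore gives
\begin{equation}\label{eq:bound}
\|X^l\|_*+\|M\|_*+\sup_{u\in I}\bigl(\|m^u\|_*+\|z^u\|_*+\|\varphi^u\|_*\bigr)
\le K(1+\|a\|).
\end{equation}

\begin{prp}\label{prp:foll}
Let Assumptions \ref{ass:lq} and \ref{ass:f} hold. Let $\xi$ belong to
$\mathbb S^2_{\mathbb F^0}\times\mathbb S^2_{\mathbb F^0}\times\mathcal U^l$, and let
$(\varphi,q)\in\mathbb S^2_{\mathbb F^0}\times\mathbb H^2_{\mathbb F^0}$ solve the
second line of \eqref{eq:cons} with this environment. Let $W^0,W$ be independent
Brownian motions for a filtration $\mathbb F$. Then there is a number $\kappa$ such
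that, for all $\alpha\in\mathbb H^2_{\mathbb F}$,
\[
J^f(\alpha;\xi)=\kappa+\frac12\E\int_0^T|\alpha-\hat\alpha(Y,\varphi,\xi)|^2_{\hat R}\,\dd t .
\]
\end{prp}

\begin{proof}
Apply It\^o's formula to $V=\frac12|Y|_P^2+\varphi^\top Y$. The processes $\varphi$
and $Y$ have no covariation. Up to terms that involve neither $Y$ nor $\alpha$, the
drift of $V$ plus $h^f$ equals
\begin{multline*}
\tfrac12|\alpha|^2_{\hat R}+\alpha^\top(SY+\ell)
+\tfrac12Y^\top(\dot P+PA+A^\top P+C^\top PC+Q)Y\\
+Y^\top(\hat g+A^\top\varphi+Pb+C^\top P\sigma-Q\tau^1).
\end{multline*}
By \eqref{eq:ric1} and the definition of $\hat g$, this is
$\frac12|\alpha+\hat R^{-1}(SY+\ell)|^2_{\hat R}-\frac12|\ell|^2_{\hat R^{-1}}$.
Moreover, $g^f(Y_T,\xi_T)=V_T+\frac12|\tau^3|_H^2$, and $V_0$ does not depend on
$\alpha$. The stochastic integrals have mean zero by the Burkholder-Davis-Gundy
inequality, since each integrand is bounded by a product of an $\mathbb S^2$ process
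and an $\mathbb H^2$ process. Integrate and take expectations.
\end{proof}

Thus $\hat\alpha$ is a follower's best response to its environment. Conditioning the
resulting state equation on $W^0$ gives the first line of \eqref{eq:cons}. So the
consistency system describes the followers' Nash response to $a$.

\subsection{The leader's problem}

Let $J^l(a)$ be the cost \eqref{eq:leadercost} along the solution of the consistency
system. By \eqref{eq:bound} it is a continuous quadratic function on $\mathcal U^l$.
Let $x$ be the difference between the values of $(X^l,M)$ for the controls $\beta$
and $0$. The quadratic part of $J^l$ is $\frac12\mathcal J$, where
\begin{equation}\label{eq:J2}
\mathcal J(\beta)=\E\Bigl[\int_0^T\bigl\{|x|^2_{\tilde Q}+|\beta|^2_{R^l}\bigr\}\dd t
+|x_T|^2_{\tilde H}\Bigr].
\end{equation}

Suppose that $Gw=\lambda_0w$. By symmetry of $G$ we have
$\int_Iw^uz^u\dd u=\lambda_0M$. Hence $M$ and $\Phi=\int_Iw^u\varphi^u\dd u$ satisfy
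the two differential equations and the terminal condition in \eqref{eq:cons}, with
the environment $(\lambda_0M,X^l,a)$. Fix a Lipschitz function
$\Pi:[0,T]\to\R^{n_1\times n_1}$. Let $n$ be the difference between the values of
$\Phi-\Pi M$ for the controls $\beta$ and $0$. Then, for some
$L\in\mathbb H^2_{\mathbb F^0}$,
\begin{equation}\label{eq:red}
\begin{cases}
\dd x=(\mathcal Ax+\mathcal Bn+\mathcal D\beta)\dd t+(\mathcal Cx+\mathcal E\beta)\dd W^0,&x_0=0,\\
\dd n=(\Gamma x+\Lambda n+\Delta\beta)\dd t+L\,\dd W^0,&n_T=\Theta x_T .
\end{cases}
\end{equation}
The bounded deterministic coefficients are read off from the equations of $X^l,M,\Phi$.
Their values play no role in the proof. Set
\begin{gather*}
\bA=\begin{pmatrix}\mathcal A&0\\0&-\Lambda^\top\end{pmatrix},\quad
\bB=\begin{pmatrix}0&\mathcal B\\\mathcal B^\top&0\end{pmatrix},\quad
\bC=\begin{pmatrix}\mathcal C&0\\0&0\end{pmatrix},\quad
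\bD=\begin{pmatrix}\mathcal D\\0\end{pmatrix},\\
\bE=\begin{pmatrix}\mathcal E\\0\end{pmatrix},\quad
\bQ=\begin{pmatrix}\tilde Q&-\Gamma^\top\\-\Gamma&0\end{pmatrix},\quad
\bH=\begin{pmatrix}\tilde H&\Theta^\top\\\Theta&0\end{pmatrix}.
\end{gather*}
With $\bR=R^l+\bE^\top\bP\bE$ and
$\bS=\bD^\top\bP+\bE^\top\bP\bC-\begin{pmatrix}0&\Delta^\top\end{pmatrix}$,
the leader's Riccati equation is
\begin{equation}\label{eq:ric2}
\dot\bP+\bP\bA+\bA^\top\bP+\bC^\top\bP\bC+\bP\bB\bP+\bQ-\bS^\top\bR^{-1}\bS=0,
\qquad\bP_T=\bH .
\end{equation}

\begin{Ass}[Solvability for the leader]\label{ass:l}
$Gw=\lambda_0w$ for some $\lambda_0$. For some Lipschitz $\Pi$, equation
\eqref{eq:ric2} has a bounded symmetric solution with $\bR\gg0$.
\end{Ass}

In \cite{CS}, $\Pi$ is the solution of a nonsymmetric Riccati equation. With that
choice, Assumption \ref{ass:l} is among the hypotheses of \cite[Theorem 4.3]{CS},
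which defines the leader's feedback used in \cite[Theorem 5.1]{CS}.

\begin{prp}\label{prp:lead}
Under Assumptions \ref{ass:lq}, \ref{ass:f} and \ref{ass:l}, $J^l$ has a unique
minimizer $\hat a$, and there is $c>0$ such that
\[
J^l(\hat a+\beta)\ge J^l(\hat a)+c\|\beta\|^2,\qquad\beta\in\mathcal U^l .
\]
\end{prp}

\begin{proof}
Given $\beta$ and the processes $x,n$ of \eqref{eq:red}, define
$\eta\in\mathbb S^2_{\mathbb F^0}$ by
\[
\dot\eta=-\Lambda^\top\eta+\mathcal B^\top y-\tfrac12e,\quad\eta_0=0,
\quad\text{where}\quad
\bX=\begin{pmatrix}x\\\eta\end{pmatrix},\quad
\begin{pmatrix}y\\p\end{pmatrix}=\bP\bX,\quad e=n-p .
\]
This is a linear ordinary differential equation for $\eta$ with input $(x,n)$. Then
$\bX_0=0$ and
\begin{equation}\label{eq:X}
\dd\bX=\Bigl\{(\bA+\bB\bP)\bX+\bD\beta+\begin{pmatrix}\mathcal Be\\-e/2\end{pmatrix}\Bigr\}\dd t
+(\bC\bX+\bE\beta)\dd W^0 .
\end{equation}
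Put $\mu=\beta+\bR^{-1}\bS\bX$. By It\^o's formula, \eqref{eq:ric2} and
$\bX^\top\bP\bB\bP\bX=2y^\top\mathcal Bp$, the drift of $|\bX|^2_{\bP}$ is
\begin{align*}
&|\bS\bX|^2_{\bR^{-1}}-|\bX|^2_{\bQ}+2y^\top\mathcal Bp
+2\beta^\top\bS\bX+2\eta^\top\Delta\beta+|\beta|^2_{\bR-R^l}+2y^\top\mathcal Be-p^\top e\\
&\qquad=|\mu|^2_{\bR}-|x|^2_{\tilde Q}-|\beta|^2_{R^l}
+2\eta^\top(\Gamma x+\Delta\beta)+2y^\top\mathcal Bn-p^\top e .
\end{align*}
The drift of $2\eta^\top n$ is
\[
2\eta^\top(\Gamma x+\Delta\beta)+2y^\top\mathcal Bn-n^\top e .
\]
Hence $|\bX|^2_{\bP}-2\eta^\top n$ has the drift
$|\mu|^2_{\bR}+|e|^2-|x|^2_{\tilde Q}-|\beta|^2_{R^l}$. This process starts at $0$ and
ends at $|x_T|^2_{\tilde H}$, because $n_T=\Theta x_T$. The stochastic integrals have
mean zero as before, so
\begin{equation}\label{eq:sos}
\mathcal J(\beta)=\E\int_0^T\bigl\{|\mu|^2_{\bR}+|e|^2\bigr\}\dd t .
\end{equation}
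Substitute $\beta=\mu-\bR^{-1}\bS\bX$ into \eqref{eq:X}. The linear estimate gives
$\|\bX\|_*\le K(\|\mu\|+\|e\|)$, and therefore $\|\beta\|\le K(\|\mu\|+\|e\|)$. By
\eqref{eq:sos}, $\mathcal J(\beta)\ge2c\|\beta\|^2$ for some $c>0$.

A continuous quadratic function on a Hilbert space with coercive quadratic part has a
unique minimizer $\hat a$. Its linear term at $\hat a$ vanishes, so
$J^l(\hat a+\beta)=J^l(\hat a)+\frac12\mathcal J(\beta)$.
\end{proof}

The control $\hat a$ and the followers' response form the Stackelberg-Nash equilibrium
of the limiting game. By uniqueness, $\hat a$ is the control generated by the optimal
feedback in \cite[Assumption 5.1]{CS}.

\section{Propagation of chaos}\label{sec:poc}

\subsection{Finite-player game}

There are $N$ followers $i=1,\dots,N$, and the leader has index $0$. The edge weights
are $G^{ij}\in[0,1]$ for $1\le i,j\le N$. We write the leader's weights as an extra
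row $G^{0j}$, so that all aggregates have one form:
\[
Z^i=\frac1N\sum_{j=1}^NG^{ij}X^j,\qquad i=0,1,\dots,N .
\]
With $\xi^{N,i}=(Z^i,X^0,a)$, the states solve the linear system
\begin{equation}\label{eq:N}
\begin{cases}
\dd X^i=b^f(X^i,\alpha^i,\xi^{N,i})\dd t+\sigma^f(X^i,\alpha^i,\xi^{N,i})\dd W^i,&X^i_0=x_0^{N,i},\\
\dd X^0=b^l(X^0,a,Z^0)\dd t+\sigma^l(X^0,a,Z^0)\dd W^0,&X^0_0=x_0^l .
\end{cases}
\end{equation}
The cost $J^{N,i}$ of follower $i$ is \eqref{eq:follcost} evaluated at
$(X^i,\alpha^i,\xi^{N,i})$. The leader's cost $J^{N,0}$ is \eqref{eq:leadercost}
evaluated at $(X^0,a,Z^0)$.

Let $I_i=(\frac{i-1}N,\frac iN]$. Let $G_N,w_N,x_N$ be the step functions equal to
$G^{ij}$ on $I_i\times I_j$, to $G^{0j}$ on $I_j$, and to $x_0^{N,j}$ on $I_j$,
respectively. Put
\begin{equation}\label{eq:delta}
\delta_N=\frac1{\sqrt N}+\max_{1\le i\le N}N\!\int_{I_i}\!
\Bigl\{\int_I|G_N-G|(u,u')\dd u'+|w_N^u-w^u|+|x_N^u-x_0^u|\Bigr\}\dd u .
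\end{equation}

\begin{Ass}[Convergence of the data]\label{ass:n}
$\delta_N\to0$ as $N\to\infty$.
\end{Ass}

This is \cite[Assumption 5.2]{CS}, and $\delta_N$ is within a factor $2$ of the
quantity $K_N$ there. It implies that $\delta_N$, $G^{0j}$ and $x_0^{N,j}$ are
uniformly bounded.

\subsection{Propagation of chaos}

Given $a$, solve the consistency system, and denote averages over $I_i$ by
$\bar f^i=N\int_{I_i}f^u\dd u$. The coefficients are affine and do not depend on $u$.
Therefore $(\bar m^i,\bar\varphi^i,\bar q^i)$ solves \eqref{eq:cons} with the
environment $\bar\xi^i=(\bar z^i,X^l,a)$ and the initial value $\bar x_0^i$.
Let $Y^i$ solve \eqref{eq:foll} with environment $\bar\xi^i$, noise $W^i$, initial
state $x_0^{N,i}$ and control $\hat\alpha(Y^i,\bar\varphi^i,\bar\xi^i)$. The
followers' response $\hat\alpha^N(a)$ is
\begin{equation}\label{eq:strategy}
\hat\alpha^{N,i}(a)=\hat\alpha(\Xi^i,\bar\varphi^i,\bar\xi^i),\qquad
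\text{with either }\ \Xi=X\ \text{ or }\ \Xi=Y .
\end{equation}
The choice $\Xi=X$ is the feedback law in \cite[Theorem 5.1]{CS}. The choice $\Xi=Y$
gives controls adapted to $(W^0,W^i)$, as required in \cite[Definition 5.1]{CS}. We
treat both at once.

\begin{thm}[Propagation of chaos]\label{thm:main}
Let Assumptions \ref{ass:lq}, \ref{ass:f} and \ref{ass:n} hold. There are constants
$K$ and $N_1$ such that the following holds for $N\ge N_1$ and for both choices in
\eqref{eq:strategy}.

(1) For every $a\in\mathcal U^l$, every $k\in\{1,\dots,N\}$ and every
$\beta\in\mathbb H^2_{\mathbb F^N}$,
\[
J^{N,k}\bigl(\beta;\hat\alpha^{N,-k}(a),a\bigr)\ge
J^{N,k}\bigl(\hat\alpha^{N,k}(a);\hat\alpha^{N,-k}(a),a\bigr)-K\delta_N^2(1+\|a\|)^2 .
\]

(2) If Assumption \ref{ass:l} also holds, then for every $a\in\mathcal U^l$,
\[
J^{N,0}\bigl(a;\hat\alpha^N(a)\bigr)\ge J^{N,0}\bigl(\hat a;\hat\alpha^N(\hat a)\bigr)-K\delta_N^2 .
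\]
\end{thm}

Here $\hat\alpha^{N,-k}$ denotes the strategies of the followers other than $k$. Under
all four assumptions, fix $\varepsilon_1,\varepsilon_2>0$ and $r\ge\|\hat a\|$. For all
large $N$, the control $\hat a$ is then $\varepsilon_1$-optimal in the whole of
$\mathcal U^l$, and $\hat\alpha^N(a)$ is an $\varepsilon_2$-Nash equilibrium whenever
$\|a\|\le r$. This is the $(\varepsilon_1,\varepsilon_2)$-Stackelberg-Nash property of
\cite{CS}, with the quantifier corrected as explained in the introduction.

\subsection{Proof of the propagation of chaos}

Fix $a$, $k$ and $v\in\mathbb H^2_{\mathbb F^N}$. Put $v^k=v$ and $v^i=0$ for $i\ne k$.
From now on, $Y^i$ is driven by the control $\gamma^i$ and $X^i$ by the control
$\alpha^i$, where
\begin{equation}\label{eq:offset}
\gamma^i=\hat\alpha(Y^i,\bar\varphi^i,\bar\xi^i)+v^i,\qquad
\alpha^i=\hat\alpha(\Xi^i,\bar\varphi^i,\bar\xi^i)+v^i .
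\end{equation}
For $v=0$ this is \eqref{eq:strategy}. Every deviation $\beta$ of follower $k$ arises
from some $v$. Indeed, let $\Xi^k$ be the state obtained by using the control $\beta$,
and take $v=\beta-\hat\alpha(\Xi^k,\bar\varphi^k,\bar\xi^k)$. Uniqueness for linear
SDEs then gives $\alpha^k=\beta$.

Let $J_k(v)$ be the resulting cost of follower $k$ in the finite game, and let
$J_k^*(v)=J^f(\gamma^k;\bar\xi^k)$. Finally, put $Y^0=X^l$ and $\bar z^0=M$.

\begin{prp}\label{prp:compare}
Let Assumptions \ref{ass:lq}, \ref{ass:f} and \ref{ass:n} hold, and let
$\rho=1+\|a\|+\|v\|$. Then
\begin{gather}
\max_{0\le i\le N}\bigl(\|X^i-Y^i\|_*+\|Z^i-\bar z^i\|_*\bigr)\le K\delta_N\rho,\label{eq:state}\\
|J_k(v)-J_k^*(v)|+|J^{N,0}(a;\alpha)-J^l(a)|\le K\delta_N\rho^2 .\label{eq:cost}
\end{gather}
\end{prp}

\begin{proof}
{\it Step 1: the aggregates of the decoupled states.} Let $\Sigma^j$ be the diffusion
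coefficient of $Y^j$. By \eqref{eq:bound} and the linear estimate, the norms
$\|Y^j\|_*$, $\|\gamma^j\|$ and $\|\Sigma^j\|$ are at most $K\rho$. For $0\le i\le N$,
write
\begin{equation}\label{eq:split}
Z^i-\bar z^i=\frac1N\sum_{j=1}^NG^{ij}(X^j-Y^j)+U^i+V^i,
\end{equation}
where
\[
U^i=\frac1N\sum_{j=1}^NG^{ij}(Y^j-\bar m^j),\qquad
V^i=\frac1N\sum_{j=1}^NG^{ij}\bar m^j-\bar z^i .
\]
The drifts of $Y^j$ and $\bar m^j$ contain the same $\bar\varphi^j$ and $\bar\xi^j$,
which cancel. Thus
\[
\dd U^i=\Bigl\{(A-B\hat R^{-1}S)U^i+\frac{G^{ik}}NBv\Bigr\}\dd t
+\frac1N\sum_{j=1}^NG^{ij}\Sigma^j\dd W^j,\qquad|U^i_0|\le K\delta_N .
\]
The linear estimate gives
$\|U^i\|_*^2\le K(\delta_N^2+\|v\|^2/N^2+\rho^2/N)\le K\delta_N^2\rho^2$. Next,
\[
V^0=\int_I(w_N^u-w^u)m^u\dd u,\qquad
V^i=N\int_{I_i}\int_I(G_N-G)(u,u')\,m^{u'}\dd u'\dd u\quad(i\ge1).
\]
Hence $\|V^i\|_*\le\delta_N\sup_u\|m^u\|_*\le K\delta_N\rho$ for $0\le i\le N$.

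{\it Step 2: the states.} Let
$F(t)=\max_{0\le i\le N}\E\sup_{s\le t}|X^i_s-Y^i_s|^2$, which is finite. By
\eqref{eq:split}, Step 1 and Minkowski's inequality,
\begin{equation}\label{eq:Z}
\E\sup_{s\le t}|Z^i_s-\bar z^i_s|^2\le KF(t)+K\delta_N^2\rho^2,\qquad0\le i\le N .
\end{equation}
For both choices of $\Xi$, \eqref{eq:offset} gives $|\alpha^i-\gamma^i|\le K|X^i-Y^i|$.
So, for $0\le i\le N$, the process $X^i-Y^i$ starts at zero, and its drift and
diffusion are bounded by
\[
K\bigl(|X^i-Y^i|+|X^0-Y^0|+|Z^i-\bar z^i|\bigr).
\]
By \eqref{eq:doob} and \eqref{eq:Z}, $F(t)\le K\int_0^tF(s)\dd s+K\delta_N^2\rho^2$.
Gronwall's inequality and \eqref{eq:Z} prove \eqref{eq:state}.

{\it Step 3: the costs.} In each difference in \eqref{eq:cost}, one quadratic form with
bounded coefficients is evaluated at two tuples of processes. The norms of the tuples
are at most $K\rho$, and their distance is at most $K\delta_N\rho$. (We use
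$\|\cdot\|$ for controls and $\|\cdot\|_*$ for states and aggregates.) The
Cauchy-Schwarz inequality proves \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All states and controls above are affine in $(a,v)$. Hence all costs are quadratic
functions of $(a,v)$.

(1) Fix $a$. Proposition \ref{prp:foll}, with $\xi=\bar\xi^k$ and
$\mathbb F=\mathbb F^N$, gives
\[
J_k^*(v)=J_k^*(0)+\frac12\E\int_0^T|v|^2_{\hat R}\,\dd t\ge J_k^*(0)+c\|v\|^2 .
\]
By \eqref{eq:cost}, Lemma \ref{lem:quad} applies to $J_k$ and $J_k^*$ with
$\varepsilon=K\delta_N$ and $r=1+\|a\|$, as soon as $K\delta_N\le c/2$. This condition
involves neither $a$ nor $k$. The conclusion of the lemma is (1).

(2) Take $v=0$, and consider the functions
\[
J(\beta)=J^{N,0}\bigl(\hat a+\beta;\hat\alpha^N(\hat a+\beta)\bigr),\qquad
J^*(\beta)=J^l(\hat a+\beta)
\]
on $\mathcal U^l$. By Proposition \ref{prp:lead} and \eqref{eq:cost},
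Lemma \ref{lem:quad} applies for large $N$ with $\varepsilon=K\delta_N$ and
$r=1+\|\hat a\|$. This proves (2).
\end{proof}

\begin{remark}
For $\Xi=X$, we have let the other followers keep their feedback laws when $k$
deviates. Assertion (1) also holds if they keep their control {\it processes}. Let
$\hat X$ be the state for $v=0$. In \eqref{eq:offset} take $\Xi^k=X^k$, and
$\Xi^i=\hat X^i$ for $i\ne k$. For $i\ne k$ the process $Y^i$ does not depend on $v$,
so \eqref{eq:state} with $v=0$ gives $\|\alpha^i-\gamma^i\|\le K\delta_N\rho$. This adds
$K\delta_N^2\rho^2$ to the bound for $F$ in Step 2, and nothing else changes.
\end{remark}

\subsection{Two examples}

In both examples all dimensions are one, $T=1$, $G\equiv1$, $w\equiv1$, $G^{ij}=1$ for
$i,j\ge1$, and the followers start at zero.

\begin{exm}[No uniformity over all leader controls]\label{ex:uniform}
Let $G^{0j}=1$, $X^0\equiv0$, $J^{N,0}=\frac12\|a\|^2$, and
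\[
\dd X^i=(\alpha^i+a)\dd t,\qquad
J^{N,i}=\frac12\E\Bigl[\int_0^1|\alpha^i|^2\dd t+|X^i_1+Z^i_1|^2\Bigr].
\]
Then $\delta_N=N^{-1/2}$, $P=1/(2-t)$ and $\hat R=1$. Since $z^u=M$, the solution of
\eqref{eq:cons} does not depend on $u$, and the system reads
\[
\dd M=(a-PM-\Phi)\dd t,\quad M_0=0,\qquad
\dd\Phi=P(\Phi-a)\dd t+q\,\dd W^0,\quad\Phi_1=M_1 .
\]
Let $\Lambda=2/(3-2t)$ and $\Pi=\Lambda-P$. This is the choice of $\Pi$ made in
\cite{CS}. The process $n=\Phi-\Pi M$ solves the linear backward equation
$\dd n=\Lambda(n-a)\dd t+q\,\dd W^0$ with $n_1=0$, which does not involve $M$. So
Assumption \ref{ass:f} holds. Equation \eqref{eq:ric2} is solved by
$\bP=\mathrm{diag}(0,0,\pi)$, where $\dot\pi=2\Lambda\pi+\Lambda^2$ and $\pi_1=0$, and
$\bR=1$. So Assumption \ref{ass:l} holds. The conditions
\cite[Assumptions 4.6 and 5.3]{CS} hold too, because each player's cost is at least
half the squared norm of its control.

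Let $a$ be a constant. Then $PM+\Phi$ is constant and equal to $2M_1$, so $M_1=a/3$.
For both choices in \eqref{eq:strategy}, every follower uses the control $-2a/3$. If
one follower adds a constant $\theta$ to it, its cost changes by
\[
\frac{2a}{3N}\theta+\frac12\Bigl(1+\Bigl(1+\frac1N\Bigr)^2\Bigr)\theta^2
\le\frac{2a}{3N}\theta+\frac52\theta^2 .
\]
The best $\theta$ gains at least $2a^2/(45N^2)$. Hence there is no pair
$(N,\varepsilon_2)$ for which $\hat\alpha^N(a)$ is $\varepsilon_2$-Nash for all $a$.
The quadratic growth in $\|a\|$ in Theorem \ref{thm:main}\,(1) cannot be reduced.
\end{exm}

\begin{exm}[Existence of a limiting optimum is not enough]\label{ex:convex}
Let $G^{0j}=1+1/N$, $\dd X^i=a\,\dd t$ for $0\le i\le N$, and $X^0_0=1$. Let
$J^{N,i}=\frac12\|\alpha^i\|^2$ for $i\ge1$, and $J^{N,0}=\frac12\E|X^0_1-Z^0_1|^2$.
Assumptions \ref{ass:lq}, \ref{ass:f} and \ref{ass:n} hold with $P=0$. We have
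$J^l\equiv\frac12$, so every leader control is optimal in the limit. However,
\[
J^{N,0}=\frac12\E\Bigl|1-\frac1N\int_0^1a\,\dd t\Bigr|^2
\]
tends to $\frac12$ for each fixed $a$, and vanishes for $a\equiv N$. Thus, in
Theorem \ref{thm:main}\,(2), Assumption \ref{ass:l} cannot be replaced by convexity of
$J^l$ and existence of a minimizer. Here $R^l=0$ and $\bE=0$, so $\bR=0$.
\end{exm}

\section{Special cases}\label{sec:special}

\subsection{Indefinite LQ GMFG}

Take $X^l\equiv0$, and let $a$ be zero or a given random effect. Under Assumptions
\ref{ass:lq}, \ref{ass:f} and \ref{ass:n}, Theorem \ref{thm:main}\,(1) gives an
$O(\delta_N^2)$-Nash equilibrium of the network game.

\subsection{Lipschitz data and Stackelberg MFG}

Suppose that $G,w,x_0$ are Lipschitz and that the finite data are their values at the
points $i/N$. Then $\delta_N=O(N^{-1/2})$. Under the assumptions of Theorem
\ref{thm:main}, both errors are $O(1/N)$, the followers' error on bounded sets of
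leader controls. This includes Stackelberg MFGs, where $G\equiv1$ and $w\equiv1$.

\subsection{A leader with definite weights}

If $\tilde Q\ge0$, $\tilde H\ge0$ and $R^l\gg0$, then \eqref{eq:J2} is coercive by
inspection. In this case Proposition \ref{prp:lead} and Theorem \ref{thm:main}\,(2)
hold without Assumption \ref{ass:l}. In particular, $w$ need not be an eigenfunction
of $G$.

\section{Conclusion}\label{sec:end}

Under the Riccati and consistency conditions of Section \ref{sec:limit}, the Riccati
equations make the limiting costs uniformly convex. A single comparison shows that the
finite costs are small quadratic perturbations of them. These two facts give the
approximate Stackelberg-Nash property with an error of order $\delta_N^2$. The bound
for the leader covers all of its admissible deviations. The bound for the followers is
uniform on bounded sets of leader controls, and this restriction cannot be dropped.

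\end{document}
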